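# Minimax Sparse Linear Prediction for Block-missing Multi-modality Data Under Coordinatewise Tail Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sparse linear prediction when entire modalities are missing, no regression model is assumed, and only the tails of the individual predictors are controlled. In this setting, the error bound for the DISCOM method of Yu et al. (2020) is proportional to the $\ell_1$ norm of the coefficients and requires a sample size quadratic in the sparsity. We propose a polynomial-time estimator that needs no such requirement. Its bound is never of larger order, and it is polynomially smaller in several regimes. For a fixed number of modalities, a matching lower bound determines the minimax rate for every missing pattern and every tail envelope, with no logarithmic gap. The pattern enters through three numbers: the smallest single-modality sample size, the smallest pairwise sample size, and the number of complete cases. The optimal rate can be polynomially faster than both the complete-case rate and the DISCOM rate. It is then attained by using the complete cases for moderate values of a predictor and all available pairs for its large values.

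**KEYWORDS:** Block-missing; Exponentiated gradient; Heavy tails; Minimax rate; Multi-modality; Sparse regression.

## 1. Introduction

Studies that combine imaging, genomic and clinical measurements seldom obtain every modality from every subject. Discarding the incomplete subjects loses information, while imputing whole blocks (Xue and Qu 2021) requires the relations between modalities to be modeled. A third strategy estimates each second moment from the subjects for whom it is observed. Loh and Wainwright (2012) and Wang et al. (2019) studied it for randomly missing entries.

Yu et al. (2020) developed this strategy for block-missing data. Suppose that the optimal linear predictor has an $s$-sparse coefficient vector $\beta^0\in\mathbb R^p$, and that every pair of modalities is observed in at least $n_2$ subjects. They assume a restricted eigenvalue condition and that each variable separately is sub-Gaussian. Their main result (Theorem 2) states that the DISCOM estimator satisfies

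$$
\|\tilde\beta-\beta^0\|_2=O_p\Big(\|\beta^0\|_1\sqrt{\frac{s\log p}{n_2}}\Big)\qquad\text{if } s^2\log p=o(n_2). \tag{1}
$$

Their Theorem 5 gives the same bound for a robust version under fourth moments. The factor $\|\beta^0\|_1$ can be of order $\sqrt s$.

The approach has since been extended to measurement error (Diakité et al. 2025) and distributed data (Long et al. 2026). The closest work to ours is Risebrow and Berrett (2026). For modalities of comparable dimension, they obtain the supervised minimax squared error $s\log p\,(\sigma^2/n_1+\|\beta^0\|_2^2/n_2)$, where $\sigma^2$ is the noise variance and $n_1$ is the smallest single-modality sample size. They work with a correctly specified linear model and jointly sub-Gaussian predictors, so their result does not cover the setting of (1). For complete data, Kuchibhotla and Chakrabortty (2022) analyze the Lasso under coordinatewise tails. Their bounds involve a tail norm of the residual, which here can again be of order $\|\beta^0\|_1$.

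In this article, we determine the minimax rate in the setting of (1). Let $K$ be the number of modalities and $n_c$ the number of complete cases. Let $R$ bound $\|\beta^0\|_1$, and let $V^2$ bound the sum of the variances of the modalities' contributions to the predictor. Put

$$
v=\min\big\{\sqrt{n_2/n_c},\ \sqrt K\,V,\ R\big\}. \tag{2}
$$

We remove the sample size condition in (1) and replace $\|\beta^0\|_1$ by the following factors, each of which is optimal.

| Tails of each predictor | Factor replacing the $\ell_1$ norm |
|---|---|
| bounded | $v$ |
| sub-Gaussian | $v\sqrt{\log(eR/v)}$ |
| $q\ge4$ moments | $v\,(R/v)^{2/(q-2)}$ |

Our optimization scheme is built from known parts. It uses the exponentiated gradient update of Kivinen and Warmuth (1997), clipped as in Hazan and Koren (2012) and analyzed by the exponential-moment argument of Catoni (2012). Restarts with a decreasing $\ell_1$ penalty come from Agarwal et al. (2012). Absorbing the gradient variance into the excess risk follows Juditsky et al. (2020) and Ilandarideva et al. (2022), and Merad and Gaïffas (2022) study robust multistage methods. To our knowledge, the new elements are the division of each predictor between complete and incomplete cases, the use of an intra-modality penalty to control the gradient variance, and the lower bound for arbitrary patterns.

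Section 2 describes the method. Section 3 states the theoretical results and specializes them to the sub-Gaussian and heavy-tailed cases. Section 4 concludes, and the Appendix contains the proofs.

## 2. Motivation and Methodology

We write $[K]=\{1,\dots,K\}$, $\|b\|_\Sigma^2=b^T\Sigma b$, and $\|Z\|_{L_2}=(EZ^2)^{1/2}$. Throughout, $p\ge2$.

### 2.1. Motivation

Let $(x_i,y_i)$, $i\in[n]$, be iid copies of a centered pair $(X,y)$, where $X=(X^{(1)},\dots,X^{(K)})\in\mathbb R^p$. Let $\Sigma=E(XX^T)$ have unit diagonal, and let $\Sigma_I$ be its block-diagonal, intra-modality part. Put $C=E(Xy)$. The target satisfies $\Sigma\beta^0=C$, so the excess prediction risk of $b$ is $\|b-\beta^0\|_\Sigma^2$.

For subject $i$ we observe $y_i$ and the modalities in a set $O_i\subseteq[K]$. These sets are independent of the data, and we condition on them. Define

$$
S_{ak}=\{i:a,k\in O_i\},\qquad S_c=\{i:O_i=[K]\},
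$$

$$
n_1=\min_a|S_{aa}|,\qquad n_2=\min_{a,k}|S_{ak}|\ge1,\qquad n_c=|S_c|.
$$

Write $z_k(b)=X^{(k)T}b^{(k)}$. Evaluating the gradient of the risk requires $(\Sigma b)_j=\sum_kE[X_jz_k(b)]$. The terms $z_k(b)$ may be large while their sum is small. A complete case benefits from this cancellation, but an incomplete case need not. On the other hand, large values of $X_j$ are rare, and for them the number of subjects matters most. We therefore split each predictor at a threshold $LT$, specified in Section 3:

$$
X_j^\flat=X_j1\{|X_j|\le LT\},\qquad X_j^\sharp=X_j-X_j^\flat .
$$

### 2.2. Estimates of $\Sigma b$ and $C$

The method runs for $2n_2$ rounds. In each round, every unused subject is drawn independently with probability $\rho=1/(8n_2)$. Let $U$ be the set of subjects unused at the start of the round. For a function $f$ that is observed on the set $S$, put

$$
\hat E_S[f]=\frac1{\rho|S\cap U|}\sum_{i\in S\text{ drawn in this round}}f(x_i,y_i).
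$$

We refer to cases (i), (ii) and (iii) according to whether the first, second or third term attains the minimum in (2), with ties going to the earlier case. Set $\gamma=V^{-2}$ in case (ii) and $\gamma=0$ otherwise. For $0\le\mu\le\gamma$ and a predictor $j$ in modality $a$, define $\hat C_j=\hat E_{S_{aa}}[X_jy]$ and

$$
\hat G^\mu_j(b)=
\begin{cases}
\hat E_{S_c}[X_j^\flat X^Tb]+\sum_k\hat E_{S_{ak}}[X_j^\sharp z_k(b)] & \text{in case (i)},\\[3pt]
\sum_k\hat E_{S_{ak}}[X_jz_k(b)]+\mu\,\hat E_{S_{aa}}[X_jz_a(b)] & \text{in cases (ii) and (iii)}.
\end{cases}
\tag{3}
$$

The vector $\hat G^\mu(b)$ estimates $(\Sigma+\mu\Sigma_I)b$. DISCOM also gives $\Sigma_I$ its own weight, in order to improve a covariance estimate. Here the extra weight keeps the iterates in a region where (3) has small variance.

If $|S\cap U|<|S|/2$ ever occurs for a set $S$ in use, the method stops and returns $0$.

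### 2.3. Estimate of $\beta^0$

Fix a tuning parameter $\lambda_*>0$. If $R\lambda_*>1$, all estimates below are defined to be $0$. Otherwise, let $\bar\ell$ be the largest integer with $2^{\bar\ell}R\lambda_*\le1$.

For a depth $\ell\in\{0,\dots,\bar\ell\}$, we run stages $i=0,\dots,\ell$ on consecutive rounds, starting from round 1. With $h=\ell-i+1$, stage $i$ uses

$$
r=2^{-i}R,\quad \lambda=2^{h-1}\lambda_*,\quad \epsilon=\frac{r\lambda}6,\quad \mu=\gamma\epsilon,\quad M=\lceil h4^{-h}n_2\rceil,\quad \eta=\frac{240h\log p}{\lambda M}. \tag{4}
$$

Its center $b^\circ$ is the output of the preceding stage, or $0$ if $i=0$. Let $w_1$ be the uniform distribution on the $2p$ signed coordinate vectors $u$, and let $\psi(x)=\max\{-1,\min(x,1)\}$. For $t=1,\dots,M$, use one new round to compute

$$
b_t=b^\circ+r\sum_uw_t(u)u,\qquad g_t=\hat G^\mu(b_t)-\hat C+\lambda\,\mathrm{sign}(b_t),
$$

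$$
w_{t+1}(u)\propto w_t(u)\exp\{-\psi(\eta u^Tg_t)\}.
$$

The stage outputs the average of $b_1,\dots,b_M$. We denote the output of the last stage by $\hat\beta_\ell$. One depth costs $O(n(p+K^2))$ arithmetic operations.

### 2.4. Choice of the Depth

The best depth depends on the sparsity and on the restricted eigenvalue. We select it by the method of Lepski (1991), with distances estimated by a median of means (Nemirovski and Yudin 1983).

Run all depths on the same first $n_2$ rounds. Divide the last $n_2$ rounds into $\lceil32\log p\rceil$ consecutive groups of equal size, discarding any remainder. For $\ell<\ell'$, put

$$
\delta=\hat\beta_{\ell'}-\hat\beta_\ell,\qquad r_\ell=2^{-\ell}R,\qquad \mu_\ell=\gamma r_\ell\lambda_*/6 .
$$

Let $\hat\Gamma_{\ell\ell'}$ be the median of the group averages of $\delta^T\hat G^{\mu_\ell}(\delta)$. Accept $\ell'$ if

$$
\|\delta\|_1\le4r_\ell\quad\text{and}\quad\hat\Gamma_{\ell\ell'}\le55\,r_\ell\lambda_*\qquad\text{for all }\ell<\ell'.
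$$

Let $\hat\ell$ be the largest accepted depth.

## 3. Theoretical Study

Fix a continuous nonincreasing function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$. We call it the tail envelope. Let $L,Q\ge1$, $m\in(0,1]$, $V\in[1,\infty]$ and $1\le R\le\sqrt{s/m}$. We use three conditions.

**(A1)** $E[X_j^41\{|X_j|>Lx\}]\le L^4\omega(x)$ for all $j$ and all $x\ge0$, and $Ey^4\le L^4Q^4$.

**(A2)** $\beta^0$ is supported on a set $J$ with $|J|=s$, and $\|\delta\|_\Sigma^2\ge m\|\delta\|_2^2$ whenever $\|\delta_{J^c}\|_1\le2\|\delta_J\|_1$.

**(A3)** $\|\beta^0\|_\Sigma\le1$, $\|\beta^0\|_1\le R$ and $\|\beta^0\|_{\Sigma_I}\le V$.

Condition (A2) is implied by the restricted eigenvalue condition of Yu et al. (2020), whose cone constant is 7. The first bound in (A3) fixes the unit of $y$ and holds whenever $\mathrm{var}(y)\le1$. Together with (A2) it gives $\|\beta^0\|_1\le\sqrt{s/m}$, so the upper limit on $R$ loses nothing. The value $V=\infty$ is allowed. Thus, after $y$ is rescaled by a constant, the distributions considered in (1) are covered with $Q=1$ and $R=\max(1,\|\beta^0\|_1)$.

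Let $T$ be the unique solution of

$$
vT=R\sqrt{\omega(T)}. \tag{5}
$$

Since $1\le v\le R$, we have $1\le T\le R/v$. Define

$$
\tau=vT\sqrt{\frac{\log p}{n_2}}+Q\sqrt{\frac{\log p}{n_1}},\qquad \Psi=\min\{s\tau^2,\ R\tau,\ 1\}. \tag{6}
$$

### 3.1. Upper and Lower Bounds

Write $\Gamma_\mu(b)=b^T(\Sigma+\mu\Sigma_I)b$. We first bound the variances of the estimates in Section 2.2.

**Proposition 1.** *Assume (A1), and condition on the history before a round in which the method has not stopped. If $b$ is determined by that history and $\|b\|_1\le4R$, then $\hat G^\mu(b)$ and $\hat C$ are unbiased for $(\Sigma+\mu\Sigma_I)b$ and $C$, and*

$$
\mathrm{var}\{\hat G_j^\mu(b)\}\le6400L^4v^2T^2\{1+\Gamma_\gamma(b)\},\qquad \mathrm{var}(\hat C_j)\le16L^4Q^2n_2/n_1 .
$$

The next theorem is our main result.

**Theorem 1.** *Assume (A1)–(A3). Let $\lambda_*=A\tau$, where $A$ exceeds a constant that depends only on $L$. Let $\ell^*$ be the largest integer $\ell\ge0$ such that $\ell=0$ or $2^\ell\lambda_*\le mR/(48s)$. There is a constant $A'$, depending only on $A$ and $m$, such that the following hold.*

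*(a) With probability at least $1-4/p^3$,*

$$
\|\hat\beta_{\ell^*}-\beta^0\|_2^2+\|\hat\beta_{\ell^*}-\beta^0\|_\Sigma^2\le A'\Psi .
$$

*(b) If $\log n_2\le p$, the estimator $\hat\beta_{\hat\ell}$, which uses neither $s$ nor $m$, satisfies the same bound with probability at least $1-5/p^2$.*

**Remark 1.** For $Q=1$, Theorem 1 gives the $\ell_2$ error $O_p(vT\sqrt{s\log p/n_2})$, and $vT\le R$ always holds. No relation between $s$ and $n_2$ is required. The constants do not depend on $K$, on the missing pattern, or on the largest eigenvalue of $\Sigma$.

**Theorem 2.** *Let $L\ge2$, $m\le1/2$ and $s\ge4K$. Suppose that each modality has at least $16sp^\kappa$ predictors, for some $\kappa\in(0,1)$. There is $c'>0$, depending only on $K$, $m$ and $\kappa$, such that for every missing pattern and every envelope $\omega$,*

$$
\inf_{\hat\beta}\ \sup_{P\text{ satisfying (A1)–(A3)}}P\big(\|\hat\beta-\beta^0\|_2^2\ge c'\Psi\big)\ge\frac13 .
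$$

*The same holds for $\|\hat\beta-\beta^0\|_\Sigma^2$.*

**Remark 2.** Under these conditions and for fixed $K$, the minimax rate of both estimation and prediction is $\Psi$. It depends on the pattern only through $(n_1,n_2,n_c)$. In particular, subjects with three or more modalities, but not all of them, improve the rate only through their contribution to $n_1$ and $n_2$.

### 3.2. Sub-Gaussian Case

If each predictor is sub-Gaussian, its tails satisfy (A1) with $\omega(x)=\min(1,e^{1-x^2})$ and with $L$ a multiple of the sub-Gaussian parameter. Equation (5) gives $T^2\asymp\log(eR/v)$. For $Q=1$, we obtain

$$
\|\hat\beta_{\ell^*}-\beta^0\|_2=O_p\Big(v\sqrt{\log(eR/v)}\,\sqrt{\frac{s\log p}{n_2}}\Big).
$$

For this envelope, all variables in the proof of Theorem 2, including $y$, are sub-Gaussian with bounded parameter. The lower bound therefore applies under the tail assumption of (1).

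**Remark 3.** Suppose that $K$ is fixed and $R\asymp\sqrt s$. Suppose also that $\Sigma_I$ has bounded eigenvalues or that $n_c\asymp n_2$. Then we may take $v\asymp1$. The bound $s^2\log p/n_2$ on the squared error in (1) improves to $s\log s\log p/n_2$. Under the conditions of Theorem 2, uniformly consistent estimation is possible if and only if $s\log s\log p=o(n_2)$. For bounded predictors, $\omega(x)=\min\{1,(2-x)_+\}$ gives $T\le2$, and the factor $\log s$ disappears.

### 3.3. Heavy-Tailed Case

If $E|X_j|^q\le L^q$ for some $q\ge4$, we may take $\omega(x)=\min(1,x^{4-q})$, and then $T=(R/v)^{2/(q-2)}$. The distributions in the proof of Theorem 2 satisfy $E|X_j|^q\le2^q$, so the rate is also optimal under this moment condition. For $q=4$ we have $vT=R$. Hence the $\ell_1$ factor in Theorem 5 of Yu et al. (2020) cannot be reduced under fourth moments alone.

**Remark 4.** Let $K\ge3$, $Q=1$, $V=\infty$ and $n_c\le n_2\le R^2n_c$. Then

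$$
s\tau^2\asymp\frac{R^{4/(q-2)}\,s\log p}{n_c^{(q-4)/(q-2)}\;n_2^{2/(q-2)}} .
$$

The effective sample size is a weighted geometric mean of $n_c$ and $n_2$. For example, take $q=6$, $R=\sqrt s$ and $n_2\asymp\sqrt s\,n_c$, with $n_c\ge s^{3/2}\log p$. The squared rate in (1) is $s^{3/2}\log p/n_c$. By Theorem 2, no estimator based on the complete cases alone improves on that order. Our estimator attains $s^{5/4}\log p/n_c$.

**Remark 5.** Suppose that the condition on $X$ in (A1) is replaced by $E(b^TX)^4\le L^4\|b\|_\Sigma^4$ for all $b$. Then Proposition 1 and Theorem 1 hold with $X_j^\flat=X_j$, $X_j^\sharp=0$ and $T=1$ (see Section A.1). If $K$ is fixed and $\Sigma_I$ has bounded eigenvalues, the squared error is $O_p\{s\log p\,(Q^2/n_1+1/n_2)\}$. This is the supervised rate of Risebrow and Berrett (2026) in our normalization, obtained with four moments and without a linear model.

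## 4. Conclusion

We have determined the minimax rate of sparse linear prediction from block-missing data under coordinatewise tail conditions, and given a polynomial-time estimator that attains it. The pairwise sample size alone does not determine the rate, because complete cases reveal cancellation between modalities.

The results are theoretical, and the constants have not been optimized. The tuning uses $R$, $V$, $Q$, $L$ and $\omega$, much as the penalty level behind (1) uses $\beta^0$. Adaptation to these quantities, a sharp lower bound for growing $K$, and model selection are not addressed here.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Given the history, the unused subjects are still iid. Hence $\hat E_S[f]$ has mean $Ef$ and variance at most $Ef^2/(\rho|S\cap U|)$. Since $|S\cap U|\ge|S|/2$,

$$
\mathrm{sd}(\hat E_S[f])\le4\sqrt{n_2/|S|}\,\|f\|_{L_2}. \tag{7}
$$

This proves unbiasedness. It also proves the bound for $\hat C_j$, because $\|X_jy\|_{L_2}\le L^2Q$.

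Comparing $|X_j|$ with $|X_l|$ shows that $(X_j^\sharp X_l)^2\le(X_j^\sharp)^4+(X_l^\sharp)^4$. By (A1) and (5),

$$
\sum_k\|X_j^\sharp z_k(b)\|_{L_2}\le\|b\|_1L^2\sqrt{2\omega(T)}\le6L^2vT. \tag{8}
$$

Every linear form $z$ in $X$ satisfies $\|X_j^\flat z\|_{L_2}\le L^2T\|z\|_{L_2}$. In cases (i), (ii) and (iii), respectively,

$$
\sqrt{n_2/n_c}\,\|X^Tb\|_{L_2}=v\,\Gamma_\gamma(b)^{1/2},
$$

$$
\sum_k\|z_k(b)\|_{L_2}\le\sqrt K\|b\|_{\Sigma_I}\le v\,\Gamma_\gamma(b)^{1/2},
$$

$$
\sum_k\|z_k(b)\|_{L_2}\le\|b\|_1\le4v .
$$

Write $X_j=X_j^\flat+X_j^\sharp$ in (3), apply (7) to each term, and add the standard deviations. Since $\mu\le1$, the term containing $\mu$ at most doubles the resulting bound. Therefore

$$
\mathrm{sd}\{\hat G_j^\mu(b)\}\le8L^2vT\big[6+\max\{4,\Gamma_\gamma(b)^{1/2}\}\big]\le80L^2vT\max\{1,\Gamma_\gamma(b)^{1/2}\}.\qquad\square
$$

In the setting of Remark 5, the left side of (8) vanishes, and $\|X_jz\|_{L_2}\le L^2\|z\|_{L_2}$ by the Cauchy–Schwarz inequality. This proof and the proof of Theorem 1 then apply with $T=1$.

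### A.2. Three Lemmas

Let $E_t$ denote expectation given the history before step $t$ of a stage, and put $\bar g_t=E_tg_t$.

**Lemma 1.** *Suppose that a stage starts with $\|b^\circ-\beta^0\|_1\le r$. With conditional probability at least $1-(2p+1)p^{-4h}$,*

$$
\sum_{t=1}^M\bar g_t^T(b_t-\beta^0)\le\frac{10rh\log p}\eta+2r\eta\sum_{t=1}^M\max_jE_tg_{tj}^2 .
$$

*Proof.* Put $q_t=\eta^2\max_jE_tg_{tj}^2$ and

$$
Y_t(u)=\sum_{t'\le t}\psi(\eta u^Tg_{t'}),\qquad \Phi_t=\frac1{2p}\sum_ue^{-Y_t(u)} .
$$

The function $\psi$ is odd, and $e^{\psi(x)}\le1+x+x^2$ for all real $x$. Hence

$$
E_t\frac{\Phi_t}{\Phi_{t-1}}\le\exp\Big\{-\frac\eta r\bar g_t^T(b_t-b^\circ)+q_t\Big\},\qquad E_te^{\psi(\eta u^Tg_t)}\le\exp(\eta u^T\bar g_t+q_t).
$$

These inequalities define $2p+1$ nonnegative supermartingales that start at one. By Markov's inequality, with the stated probability,

$$
\log\Phi_M\le-\frac\eta r\sum_t\bar g_t^T(b_t-b^\circ)+\sum_tq_t+4h\log p,
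$$

$$
Y_M(u)\le\eta\sum_tu^T\bar g_t+\sum_tq_t+4h\log p\qquad\text{for all }u.
$$

Since $\log\Phi_M\ge-\log(2p)-Y_M(u)$, it follows that

$$
\frac\eta r\sum_t\bar g_t^T(b_t-b^\circ-ru)\le10h\log p+2\sum_tq_t\qquad\text{for all }u.
$$

Finally, $\beta^0$ is a convex combination of the points $b^\circ+ru$. $\square$

**Lemma 2.** *Under (A2), every $\delta\in\mathbb R^p$ satisfies $\sqrt m\|\delta\|_2\le\|\delta\|_\Sigma+4\|\delta\|_1/\sqrt s$.*

*Proof.* A vector $\zeta$ of independent random signs on $J$, equal to zero elsewhere, has $E\|\zeta\|_\Sigma^2=s$. Fix a realization with $\|\zeta\|_\Sigma^2\le s$, and put $\delta'=\delta+2\|\delta\|_1\zeta/s$. Then $\|\delta'_J\|_1\ge\|\delta\|_1\ge\|\delta'_{J^c}\|_1$, so $\sqrt m\|\delta'\|_2\le\|\delta'\|_\Sigma$. Both norms of $\delta'-\delta$ are at most $2\|\delta\|_1/\sqrt s$. The claim follows from the triangle inequality and $m\le1$. $\square$

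The last lemma is a standard form of Fano's method. Let $d_H$ denote Hamming distance.

**Lemma 3.** *Let $d\ge16$. For $\mathbf i\in[d]^N$, let the data have law $P_{\mathbf i}$ and target $\beta^{\mathbf i}$. Suppose that, for some law $P_*$ and all $\mathbf i,\mathbf i'$,*

$$
\mathrm{KL}(P_{\mathbf i}\|P_*)\le(N/4)\log d,\qquad \|\beta^{\mathbf i}-\beta^{\mathbf i'}\|_2^2\ge2\theta^2d_H(\mathbf i,\mathbf i').
$$

*Then every estimator satisfies $\max_{\mathbf i}P_{\mathbf i}(\|\hat\beta-\beta^{\mathbf i}\|_2^2\ge N\theta^2/8)\ge1/3$.*

*Proof.* Draw $\mathbf i$ uniformly, and let $\hat{\mathbf i}$ index the target nearest to $\hat\beta$. The coordinates of $\mathbf i$ are independent, so their mutual informations with the data sum to at most $(N/4)\log d$. Fano's inequality for each coordinate gives

$$
Ed_H(\hat{\mathbf i},\mathbf i)\ge N\Big(\frac34-\frac{\log2}{\log d}\Big)\ge\frac N2 .
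$$

Thus $d_H(\hat{\mathbf i},\mathbf i)\ge N/4$ with probability at least $1/3$. The triangle inequality gives $\|\hat\beta-\beta^{\mathbf i}\|_2^2\ge\theta^2d_H(\hat{\mathbf i},\mathbf i)/2$. $\square$

### A.3. Proof of Theorem 1

Below, $A_1$ and $A_2$ depend only on $L$.

**Step 1: Reductions.** If $R\lambda_*>1$, the estimate is $0$ and its total loss is at most $1+1/m$. Since $s\ge mR^2$, we have $\Psi\ge m/A^2$, and the theorem holds.

Now let $R\lambda_*\le1$. Then $n_2\ge A^2v^2\log p$. Every set $S$ in use, including $S_c$ in case (i), therefore has $|S|\ge A^2\log p$. Each subject is drawn within $2n_2$ rounds with probability at most $1/4$, independently of the others. By Hoeffding's inequality, the method stops with probability at most $(K^2+1)p^{-A^2/8}\le p^{-3}$ for large $A$.

For the analysis, instead of stopping, we replace every $\hat E_S[f]$ by $Ef$ from that round on. The conclusions of Proposition 1 then hold in all rounds, and the output changes with probability at most $p^{-3}$.

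For large $A$ we also have $2^{\bar\ell+1}\le2/\lambda_*\le\sqrt{n_2}$. Since $\sum_{h\ge1}h4^{-h}=4/9$, each depth uses at most $4n_2/9+\bar\ell+1\le n_2$ rounds. Every stage has $\lambda\le1$ and $\epsilon\le1$. Moreover $\ell^*\le\bar\ell$, because $mR/s\le1/R$.

**Step 2: One stage.** Suppose that $\|b^\circ-\beta^0\|_1\le r$, so that $\|b_t\|_1\le3R$. Define

$$
\sigma=vT+Q\sqrt{n_2/n_1}=\tau\sqrt{n_2/\log p},\qquad D(b)=\|b-\beta^0\|_\Sigma^2+\mu\|b\|_{\Sigma_I}^2 .
$$

The vector $\bar g_t=\Sigma(b_t-\beta^0)+\mu\Sigma_Ib_t+\lambda\,\mathrm{sign}(b_t)$ is a subgradient at $b_t$ of the convex function $D(b)/2+\lambda\|b\|_1$. Since $\Sigma$ and $\Sigma_I$ have unit diagonal, $\bar g_{tj}^2\le3\{D(b_t)+1\}$. By (A3), $\Gamma_\gamma(b)\le2+2D(b)/\epsilon$. As $\sigma\ge1$, Proposition 1 yields

$$
\max_jE_tg_{tj}^2\le A_1\sigma^2\{1+D(b_t)/\epsilon\}.
$$

If $A^2\ge46080A_1$, the choices in (4) give

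$$
\frac{10rh\log p}{\eta M}=\frac\epsilon4,\qquad 2r\eta A_1\sigma^2\le\frac{1920A_1}{A^2}\,r\lambda\le\frac\epsilon4 .
$$

Let $\bar b$ be the output of the stage and $\bar D=M^{-1}\sum_tD(b_t)$. Condition (A3) gives $D(\beta^0)\le\epsilon$. On the event of Lemma 1, convexity therefore implies

$$
\frac{\bar D-\epsilon}2+\lambda(\|\bar b\|_1-\|\beta^0\|_1)\le\frac\epsilon2+\frac{\bar D}4 .
$$

Put $\Delta=\bar b-\beta^0$. Since $D(\bar b)\le\bar D$,

$$
\tfrac14D(\bar b)+\lambda\|\Delta_{J^c}\|_1\le\frac{r\lambda}6+\lambda\|\Delta_J\|_1. \tag{9}
$$

Both $\bar b$ and $\beta^0$ lie within $\ell_1$ distance $r$ of $b^\circ$. With (9), this gives

$$
\|\Delta\|_1\le2r,\qquad D(\bar b)\le9r\lambda. \tag{10}
$$

If $\|\Delta_J\|_1\le r/6$, then (9) gives $\|\Delta\|_1\le r/2$. Otherwise (9) gives $\|\Delta_{J^c}\|_1\le2\|\Delta_J\|_1$, and (A2) implies

$$
m\|\Delta_J\|_1^2/s\le\|\Delta\|_\Sigma^2\le8\lambda\|\Delta_J\|_1 .
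$$

In both cases,

$$
\|\Delta\|_1\le\max\{r/2,\ 24s\lambda/m\}. \tag{11}
$$

**Step 3: Proof of (a).** Fix $\ell\le\ell^*$. Stage 0 meets the hypothesis of Step 2. Each stage $i<\ell$ has $\lambda\le mr/(48s)$, so (11) passes the hypothesis on to the next stage. The total failure probability is at most $(2p+1)\sum_{h\ge1}p^{-4h}\le3p^{-3}$. Outside this event, (10) for the last stage reads

$$
\|\hat\beta_\ell-\beta^0\|_1\le2r_\ell,\qquad \|\hat\beta_\ell-\beta^0\|_\Sigma^2+\mu_\ell\|\hat\beta_\ell\|_{\Sigma_I}^2\le9r_\ell\lambda_*. \tag{12}
$$

Write $r^*=r_{\ell^*}$. The maximality of $\ell^*$ gives $r^*\le\min(R,96s\lambda_*/m)$. Hence

$$
r^*\lambda_*\le\frac{96A^2}m\Psi,\qquad \frac{(r^*)^2}s\le\frac{96}m\,r^*\lambda_*. \tag{13}
$$

Part (a) follows from (12), (13) and Lemma 2.

**Step 4: Proof of (b).** Condition on the first $n_2$ rounds, and fix $\ell<\ell'$ with $\|\delta\|_1\le4r_\ell$. Put $\epsilon=r_\ell\lambda_*/6$ and $\Gamma=\Gamma_{\mu_\ell}(\delta)$, so that $\Gamma_\gamma(\delta)\le\Gamma/\epsilon$. By Proposition 1, in each later round $\delta^T\hat G^{\mu_\ell}(\delta)$ has conditional mean $\Gamma$ and conditional variance at most $A_2r_\ell^2\sigma^2(1+\Gamma/\epsilon)$.

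Each group contains at least $n_2/(68\log p)$ rounds. Given the earlier groups, its average has variance at most

$$
68A_2r_\ell^2\tau^2(1+\Gamma/\epsilon)=2448A_2A^{-2}\epsilon(\epsilon+\Gamma)\le(\epsilon+\Gamma)^2/16
$$

for large $A$. By Chebyshev's inequality, the average misses $\Gamma$ by more than $(\epsilon+\Gamma)/2$ with conditional probability at most $1/4$. The Azuma–Hoeffding inequality for the number of such groups shows that, with probability at least $1-p^{-4}$,

$$
|\hat\Gamma_{\ell\ell'}-\Gamma|\le(\epsilon+\Gamma)/2. \tag{14}
$$

There are $\bar\ell+1\le\log n_2\le p$ depths. Hence, with probability at least $1-5p^{-2}$, the method does not stop, (12) holds for all $\ell\le\ell^*$, and (14) holds for all pairs that pass the $\ell_1$ test. We work on this event.

Take $\ell<\ell'=\ell^*$. Applying (12) at both depths and using $\mu_\ell/\mu_{\ell^*}=r_\ell/r^*$ when $\gamma>0$, we obtain $\|\delta\|_1\le4r_\ell$ and $\Gamma\le36r_\ell\lambda_*$. By (14), $\ell^*$ is accepted, so $\hat\ell\ge\ell^*$.

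If $\hat\ell>\ell^*$, the test of $\hat\ell$ against $\ell^*$ and (14) give

$$
\|\hat\beta_{\hat\ell}-\hat\beta_{\ell^*}\|_1\le4r^*,\qquad \|\hat\beta_{\hat\ell}-\hat\beta_{\ell^*}\|_\Sigma^2\le111\,r^*\lambda_* .
$$

Part (b) now follows from (12), (13) and Lemma 2. $\square$

### A.4. Proof of Theorem 2

Auxiliary symbols in this proof are unrelated to those of the algorithm. Put $d=\lfloor16p^\kappa\rfloor$ and

$$
\tau_1=\min\Big\{Q\sqrt{\frac{\log p}{n_1}},\frac1R\Big\},\qquad \tau_2=\min\Big\{vT\sqrt{\frac{\log p}{n_2}},\frac1R\Big\}.
$$

We have $\max(\tau_1,\tau_2)\ge\min(\tau/2,1/R)$ and $s/R^2\ge m$. It therefore suffices to prove lower bounds of order $\min(s\tau_k^2,R\tau_k)$ for $k=1,2$.

All covariance matrices below have smallest eigenvalue at least $1/2$. This verifies the eigenvalue condition in (A2), and it transfers the $\ell_2$ lower bound to the prediction loss. We identify $\mathbf i\in[d]^N$ with the subset $\{(1,i_1),\dots,(N,i_N)\}$ of $[N]\times[d]$.

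**Step 1: The bound for $\tau_1$.** Let $N=\lfloor\min(s,R/\tau_1)\rfloor\ge1$ and $\theta=\sqrt{\kappa/2}\,\tau_1$. Index $Nd$ predictors of a least observed modality by $[N]\times[d]$. Let $\beta^{\mathbf i}$ equal $\theta$ on $\mathbf i$ and zero elsewhere. Let $X$ consist of independent random signs, and let $y\mid X\sim\mathcal N(X^T\beta^{\mathbf i},Q^2)$. Then $\|\beta^{\mathbf i}\|_1\le R$, $\|\beta^{\mathbf i}\|_2\le1$ and $Ey^4\le12Q^4$, so (A1)–(A3) hold.

A subject who lacks this modality has a law that does not depend on $\mathbf i$, and we use that law in $P_*$. For the other $n_1$ subjects we use the law with zero coefficients. The divergence is $n_1N\theta^2/(2Q^2)\le(N/4)\log d$, and Lemma 3 gives the required bound.

**Step 2: Construction for $\tau_2$.** As is usual in heavy-tailed lower bounds, the information is placed on a rare event. On that event, a random sign is divided among the modalities, in the manner of additive secret sharing.

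Choose modalities $a,a'$ with $|S_{aa'}|=n_2$, and set

$$
h_1=\Big\lceil\frac{mR^2}{4K}\Big\rceil,\qquad h_2=\Big\lceil\frac{mR^2}{4Kv^2}\Big\rceil,\qquad c^2=\frac m{8K^3},\qquad \vartheta=\frac{v^2}{2R^2T^2},
$$

$$
N=\Big\lfloor\frac{\min(s/2,R/\tau_2)}{h_2}\Big\rfloor,\qquad t=\frac{\sqrt{\kappa h_2}\,\tau_2}5 .
$$

The assumptions give $Kh_1\le s/2$, $h_2\le h_1\le R^2$ and $h_2\le R^2/v^2$. Consequently $N\ge1$ and $Nt^2\le1$. Also $c^2\le1/16$ and $\vartheta\le1/2$.

In each modality $k$, choose a set $H_k$ of $h_1$ predictors. In modality $a$, choose $Nd$ further disjoint sets $F_l$ of size $h_2$, indexed by $l\in[N]\times[d]$. This is possible because $h_1+Ndh_2\le sd$. Let $u_k$ and $f_l$ be the indicator vectors of $H_k$ and $F_l$, scaled to unit length. Put $H=\bigcup_kH_k$, $u=\sum_ku_k$ and $f_{\mathbf i}=\sum_{l\in\mathbf i}f_l$.

Under the reference law $P_*$, the following variables are independent:

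- a variable $B\sim\mathrm{Bernoulli}(\vartheta)$;
- uniform random signs $W$, $(\xi_l)_{l\in[N]\times[d]}$ and $(\zeta_j)_{j\in[p]}$;
- variables $Z_k$, $k\ne a'$, with density $\varphi(z)=v^{-1}\cos^2\{\pi z/(2v)\}$ on $[-v,v]$.

Set $Z_{a'}=W-\sum_{k\ne a'}Z_k$, so that $|Z_k|\le Kv$ for all $k$. Under hypothesis $\mathbf i$, multiply the joint density by

$$
1+W\phi_{\mathbf i}(\xi),\qquad \phi_{\mathbf i}(\xi)=\sin\Big(t\sum_{l\in\mathbf i}\xi_l\Big).
$$

This preserves the law of $\xi$ and, because $\phi_{\mathbf i}$ is odd, the law of $(W,Z)$. Moreover,

$$
E_*\phi_{\mathbf i}^2\le Nt^2,\qquad E_{\mathbf i}(\xi_lZ_k)=\alpha\,1\{l\in\mathbf i,\ k=a'\},\qquad \alpha=\sin t\,\cos^{N-1}t\in[t/3,t].
$$

On $B=1$, define

$$
X=c\,\vartheta^{-1/2}\Big(\sum_kZ_ku_k+\sum_l\xi_lf_l\Big),\qquad y=0 .
$$

The choices of $h_1$, $h_2$ and $c$ give $|X_j|\le T$ on this event, so $E(BX_j^2)\le\vartheta T^2\le1/2$. Let $\Lambda$ be diagonal with $\Lambda_{jj}=1-E(BX_j^2)\in[1/2,1]$. It does not depend on $\mathbf i$. On $B=0$, define $X=(1-\vartheta)^{-1/2}\Lambda^{1/2}\zeta$.

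The predictors are centered and have unit variances. Their covariance matrices under $P_*$ and under hypothesis $\mathbf i$ both dominate $\Lambda$, and

$$
\Sigma^{\mathbf i}=\Sigma^*+c^2\alpha\,(u_{a'}f_{\mathbf i}^T+f_{\mathbf i}u_{a'}^T). \tag{15}
$$

The matrix $\Sigma^*$ has no nonzero entries between $H$ and its complement. It satisfies

$$
\Sigma^*f_l=\nu f_l\ \text{ with }\ \nu=1+c^2-c^2/h_2\in[1,2],\qquad \Sigma^*u=\Lambda u+c^2u_{a'} .
$$

Thus $w=\Lambda^{-1/2}\Sigma^*u/(4K)$ has $\|w\|_2\le1$. On $B=0$, define $y=\sin(\sum_j\zeta_j\arctan w_j)$. Then $Ey=0$, $|y|\le1$, and $E(\zeta y\mid B=0)=w\prod_j(1+w_j^2)^{-1/2}$. Under every hypothesis, therefore,

$$
C=c_0\Sigma^*u,\qquad c_0=\frac{\sqrt{1-\vartheta}}{4K}\prod_j(1+w_j^2)^{-1/2}\in\Big[\frac1{10K},\frac1{4K}\Big].
$$

**Step 3: The targets and the conditions.** Define

$$
\chi=\frac{c_0}{1-Nc^4\alpha^2\nu^{-1}u_{a'}^T(\Sigma^*)^{-1}u_{a'}}\in[c_0,2c_0],\qquad \theta=\frac{\chi c^2\alpha}\nu\in\Big[\frac{c_0c^2t}6,\ c_0t\Big],
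$$

$$
\beta^{\mathbf i}=c_0u+Nc^2\alpha\theta\,(\Sigma^*)^{-1}u_{a'}-\theta f_{\mathbf i}. \tag{16}
$$

Then $u_{a'}^T\beta^{\mathbf i}=\chi$ and $f_{\mathbf i}^T\beta^{\mathbf i}=-N\theta$. Substitution in (15) gives $\Sigma^{\mathbf i}\beta^{\mathbf i}=C$, so $\beta^{\mathbf i}$ is the target.

The sum of the first two terms in (16) is supported on $H$, does not depend on $\mathbf i$, and has Euclidean norm at most $2c_0\sqrt K$. The last term has norm at most $c_0$. Hence

$$
\|\beta^{\mathbf i}-\beta^{\mathbf i'}\|_2^2=2\theta^2d_H(\mathbf i,\mathbf i'),\qquad \|\beta^{\mathbf i}\|_2^2\le5Kc_0^2 .
$$

The support has size at most $Kh_1+Nh_2\le s$, which completes the verification of (A2).

For (A3), we have $\|\beta^{\mathbf i}\|_\Sigma^2\le Ey^2\le1$ and

$$
\|\beta^{\mathbf i}\|_1\le2c_0K\sqrt{h_1}+\theta N\sqrt{h_2}\le2c_0KR+c_0Nh_2\tau_2\le R .
$$

The largest eigenvalue of $\Sigma^{\mathbf i}$, and hence of its block-diagonal part, is at most $1+c^2(K^3v^2+3)\le2v^2$. Therefore

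$$
\|\beta^{\mathbf i}\|_{\Sigma_I}^2\le10Kc_0^2v^2\le v^2/K\le V^2 .
$$

For (A1), note that $|X_j|\le\sqrt2$ on $B=0$, that $|X_j|\le T$ on $B=1$, and that $\vartheta T^4=\omega(T)/2$ by (5). Thus $EX_j^4\le5\le L^4$, which covers $x\le1$. For $x>1$, the event $|X_j|>Lx$ requires $B=1$ and $x<T$. Its contribution is then at most $\omega(T)/2\le\omega(x)$.

For the envelope of Section 3.3, the same bounds give $E|X_j|^q\le2^{q/2}+1/2\le2^q$, as claimed there.

**Step 4: The information in one subject.** Consider a subject with pattern $O$. Reveal $B$ and $\zeta$. If $B=1$, also reveal $Z_O=(Z_k)_{k\in O}$, and reveal $\xi$ when $a\in O$. The observed data are a function of the revealed variables, and this function is the same under all hypotheses.

If $a\notin O$, the revealed variables have their reference law. If $a\in O$, their likelihood ratio is $1+B\phi_{\mathbf i}(\xi)E_*(W\mid Z_O)$. The Kullback–Leibler divergence is bounded by the chi-square divergence, which is at most

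$$
\vartheta Nt^2\,\iota(O),\qquad \iota(O)=E_*\big[\{E_*(W\mid Z_O)\}^2\big].
$$

If $a'\notin O$, then $Z_O$ is independent of $W$, and $\iota(O)=0$. If $O=[K]$, then $\iota(O)=1$.

In the remaining case, some modality $k\ne a'$ is missing. Revealing all the $Z$'s except $Z_k$ can only increase $\iota(O)$. These variables carry the same information about $W$ as $W-Z_k$. Hence

$$
\begin{aligned}
\iota(O)&\le\frac12\int\frac{\{\varphi(z-1)-\varphi(z+1)\}^2}{\varphi(z-1)+\varphi(z+1)}\,dz\\
&\le\int\Big\{\sqrt{\varphi(z-1)}-\sqrt{\varphi(z+1)}\Big\}^2dz\le4\int\{(\sqrt\varphi)'(z)\}^2dz=\frac{\pi^2}{v^2}.
\end{aligned}
$$

**Step 5: Conclusion.** Only the $n_2$ subjects in $S_{aa'}$ contribute to the divergence, and $n_c\le n_2/v^2$ by (2). Using $h_2\le R^2/v^2$, we obtain

$$
\mathrm{KL}(P_{\mathbf i}\|P_*)\le\vartheta Nt^2\Big(n_c+\frac{\pi^2n_2}{v^2}\Big)\le\frac{11Nt^2n_2}{2R^2T^2}\le\frac{11}{50}N\kappa\log p\le\frac N4\log d .
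$$

Lemma 3 gives the lower bound $N\theta^2/8$. This is at least a constant, depending only on $K$, $m$ and $\kappa$, times

$$
Nh_2\tau_2^2\ge\tfrac14\min(s\tau_2^2,R\tau_2).\qquad\square
$$
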